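# The Difference Between the Two Estimators of a Monotone Density or Hazard Under Random Censoring

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A monotone density or hazard rate can be estimated from right censored data by maximum likelihood, or by differentiating the concave majorant (or convex minorant) of the Kaplan–Meier or Nelson–Aalen estimator. Both estimators are step functions. We prove that they have the same jump points, with $O_p(1)$ exceptions, and that the exceptional points converge to two independent Poisson processes. This holds on intervals $(t_1,t_2]$ ending before the end of follow-up, near which the target is positive and smooth with non-zero derivative and the censoring density is regular. For hazards, follow-up is assumed to end before the lifetime distribution does. The probability of no exception tends to $\{K(t_2)/K(t_1)\}^{\kappa}$. Here $\kappa$ is a universal constant, and $K$ is the survival function of the censoring time (for a density) or of the observed time (for a hazard). We also settle a conjecture of Huang & Wellner (1995) on the limit law of $n^{2/3}$ times the difference, at a regular point $t_0$, between the concave maximum likelihood estimator and the Kaplan–Meier estimator. For a bounded decreasing density $f$ and a censoring density bounded away from zero and infinity, the conjecture holds if and only if $\int_0^{t_0}|f'|^{-1/3}<\infty$, and we identify the limit.

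*Key words:* Airy function, Brownian excursion, jump points, Kaplan–Meier estimator, least concave majorant, monotone, Nelson–Aalen estimator, non-parametric maximum likelihood, Poisson process

## 1. Introduction

Let $X$ be a lifetime with distribution function $F$, density $f$ and hazard rate $\lambda$. Let $Y$ be an independent censoring time with distribution function $G$ and density $g$. The data are $n$ independent copies of $(T,\delta)=(X\wedge Y,1\{X\le Y\})$. We write $H$ for the distribution function of $T$, a bar for a survival function, and $\tau_F,\tau_G,\tau_H$ for the right end points of the supports. There are three classical monotone estimation problems:

(I) $f$ is non-increasing;
(II) $\lambda$ is non-decreasing;
(III) $\lambda$ is non-increasing.

Each has two natural solutions. The first is the non-parametric maximum likelihood estimator (NPMLE), $\hat f_n$ or $\hat\lambda_n$. It goes back to Grenander (1956) for complete data, and to Padgett & Wei (1980), Laslett (1982) and McNichols & Padgett (1982) for censored data. The second is the Grenander-type estimator, $\tilde f_n$ or $\tilde\lambda_n$. This is the slope of the concave majorant or convex minorant of the Kaplan–Meier estimator $\mathbb F_n$ or the Nelson–Aalen estimator. We write $\hat{\mathbb F}_n$ and $\tilde{\mathbb F}_n$ for the integrals of $\hat f_n$ and $\tilde f_n$.

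Huang & Zhang (1994) obtained the limit law of $\hat f_n(t_0)$ and bounded $\hat{\mathbb F}_n-\mathbb F_n$ in terms of $\tilde{\mathbb F}_n-\mathbb F_n$. Huang & Wellner (1995) proved in all three problems that the two estimators differ by $o_p(n^{-1/3})$ at a fixed point. Their paper leaves two questions about the difference. In their simulations (section 8) the estimators nearly always jumped at the same points, which first order equivalence does not explain. And in remark 2.3 they conjectured that $n^{2/3}(\hat{\mathbb F}_n-\mathbb F_n)(t_0)$ has a limit law which charges $(-\infty,0]$.

Later work has concentrated on the Grenander-type estimator; see Durot (2007), Durot & Lopuhaä (2014) and Westling & Carone (2020). Lopuhaä & Nane (2013) extended the first order equivalence to the Cox model. Closest to our results are Wang (1994), Kulikov & Lopuhaä (2008) and Lopuhaä & Musta (2018), on the distance from an estimator to its own concave majorant, and Groeneboom (2011), on the number of vertices of one majorant, which is of order $n^{1/3}$. None of these treats the two questions above.

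We answer both, under the regularity conditions of section 2. The first is the harder. A given jump point of one estimator is missed by the other with probability of order $n^{-1/3}$. On the local scale strong approximations have error $n^{-1/3}\log n$, which is too large to detect this event. We use an exact invariance instead. If the time axis is stretched on one side of an observation, the quantities which decide whether the two estimators jump there move by the same amount. This yields a formula of Kac–Rice type, in which only much more probable events appear. The passage from one-point and two-point estimates to a Poisson limit follows a pattern familiar from random operators (Minami, 1996).

Section 2 states the results and section 3 characterizes the estimators. The first theorem is proved in sections 4–6 and the second in section 7. Section 8 gives examples.

## 2. Main results

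Put $(\theta,K)=(f,\bar G)$ in problem (I), and $(\theta,K)=(\lambda,\bar H)$ in problems (II) and (III). Let $\hat\theta_n$ be the NPMLE and $\tilde\theta_n$ the Grenander-type estimator.

Let $a_1,a_2,\dots$ be the zeros of the Airy function Ai. Define $p$ and $\psi$ by
$$p(u)=2\sum_{k\ge1}\exp(2^{1/3}a_ku),\qquad \int e^{ixy}\psi(x)\,dx=\frac{2^{1/3}}{\mathrm{Ai}(i2^{-1/3}y)} .$$
Let $M_u$ be the mean height of a Brownian excursion of duration $u$ whose law has been reweighted by $\exp(-2\times\text{area})$. With $M'_v$ distributed as $M_v$ and independent of $M_u$, set
$$\kappa=\int_0^\infty\!\!\int_0^\infty uv\,p(u)p(v)\,(\psi*\psi)(u+v)\,E|M_u-M'_v|\,du\,dv.\tag{1}$$
We show in section 4 that $0<\kappa<\infty$.

**Theorem 2.1**
*Let $0\le t_1<t_2<\tau_H$. Suppose that, on a neighborhood of $[t_1,t_2]$ in $[0,\infty)$, $\theta$ is positive, $\theta'$ is Lipschitz and has no zero, and $g$ is either identically zero or positive and Lipschitz. In problems* (II) *and* (III) *suppose also that $\tau_G<\tau_F$.*

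*Let $\tilde N_n$ be the set of points of $(t_1,t_2]$ at which $\tilde\theta_n$ jumps and $\hat\theta_n$ does not. Define $\hat N_n$ with the roles reversed. Then $(\tilde N_n,\hat N_n)$ converges in distribution to a pair of independent Poisson processes on $[t_1,t_2]$, each with intensity*
$$\frac\kappa2\,\frac{|K'(t)|}{K(t)}\,dt .$$
*In particular,*
$$P\{\hat\theta_n\text{ and }\tilde\theta_n\text{ have the same jump points in }(t_1,t_2]\}\to\left(\frac{K(t_2)}{K(t_1)}\right)^{\kappa}.$$

For the second theorem, let $\mathbf W$ be standard two-sided Brownian motion and $\mathbf U(t)=\mathbf W(t)-t^2$. Let $\zeta$ be the value at zero of the least concave majorant of $\mathbf U$. A monotone $f$ has a derivative $f'$ almost everywhere. With $1/0=\infty$, define
$$c(t)=\left(\frac{2f(t)^2}{|f'(t)|\,\bar G(t)^2}\right)^{1/3},\qquad b(t)=E\zeta\cdot\bar F(t)\int_0^t\frac{c}{\bar H}\,dG .$$

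**Theorem 2.2**
*Suppose that $f$ is bounded and non-increasing, and that $f'$ is continuous and negative near $t_0\in(0,\tau_H)$. Suppose that $g$ is bounded on $[0,\tau]$ for some $\tau>t_0$.*

(i) *If $\int_0^{t_0}|f'(t)|^{-1/3}dt<\infty$, then*
$$n^{2/3}(\hat{\mathbb F}_n-\mathbb F_n)(t_0)\xrightarrow{d}c(t_0)\zeta-b(t_0),\qquad n^{2/3}(\tilde{\mathbb F}_n-\hat{\mathbb F}_n)(t_0)\xrightarrow{p}b(t_0).$$
*The first limit is negative with positive probability if and only if $G(t_0)>0$.*

(ii) *If $\int_0^{t_0}|f'|^{-1/3}dG=\infty$, then $n^{2/3}(\hat{\mathbb F}_n-\mathbb F_n)(t_0)\xrightarrow{p}-\infty$.*

*Hence, if $g$ is also bounded away from zero on $[0,t_0]$, the conjecture of Huang & Wellner holds if and only if $|f'|^{-1/3}$ is integrable on $[0,t_0]$.*

*Remark 2.1.* In problem (I) the limit in theorem 2.1 does not depend on $f$. The mean number of disagreements in the limit is $\kappa$ times the cumulative hazard of censoring over the interval. □

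*Remark 2.2.* Huang & Wellner compute $\hat f_n$ iteratively. Lemma 6.1 shows that, under the hypotheses of theorem 2.1 and with probability tending to one, its jump points in $(t_1,t_2]$ are exactly those of one explicit weighted isotonic regression. □

*Remark 2.3.* The limit $c(t_0)\zeta$ of $n^{2/3}(\tilde{\mathbb F}_n-\mathbb F_n)(t_0)$ depends only on the model at $t_0$. The NPMLE, in contrast, accumulates a shift over all of $[0,t_0]$. □

## 3. Characterization of the estimators

Let $\mathbb H_n^{uc}$ and $\mathbb H_n^c$ be the sub-empirical distribution functions of the uncensored and censored observations, and let $\mathbb H_n$ be their sum. Their means $H^{uc}$ and $H^c$ have densities $\theta K$ and $g\bar F$. Let $K_n$ be the Kaplan–Meier estimator of $\bar G$ in problem (I), and $\bar{\mathbb H}_n$ in the other two. Put
$$\mathbb A_n(t)=\int_{(0,t]}\frac{d\mathbb H_n^{uc}(u)}{K_n(u-)},\qquad W_n(t)=\int_0^tK_n(u)\,du .$$
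Then $\mathbb A_n$ is the Kaplan–Meier or Nelson–Aalen estimator of $A=\int_0^\cdot\theta$. Consider the two curves
$$t\mapsto(t,\mathbb A_n(t)),\qquad t\mapsto(W_n(t),\mathbb H_n^{uc}(t)),\qquad 0\le t\le \max_iT_i.\tag{2}$$
By the *hull* of a curve we mean its least concave majorant in (I) and (III), and its greatest convex minorant in (II). A *vertex* is a time at which the slope of the hull changes. A *face* is an interval between consecutive vertices, the end points included.

The slope of the first hull is $\tilde\theta_n$. We call the slope of the second hull $\theta_n^*$. For hazards $\theta^*_n=\hat\lambda_n$ (Padgett & Wei, 1980; Lopuhaä & Nane, 2013). In (II) the hull passes through lower corners of the step curve. Huang & Wellner list the upper corners there; this is immaterial to first order, but matters when jump points are to be matched exactly.

In problem (I), $\hat f_n$ maximizes the likelihood over left continuous non-increasing sub-densities, and it differs from $f_n^*=\theta_n^*$. Let $x^*$ be the largest uncensored observation and $\hat S_n=1-\hat{\mathbb F}_n$. On $[0,x^*)$ define
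$$\hat K_n(t)=1-\int_{(0,t]}\frac{d\mathbb H_n^c}{\hat S_n},\qquad \rho_n=\frac{\hat K_n}{K_n},\qquad \hat D_n(t)=\int_0^t\hat K_n\hat f_n\,du-\mathbb H_n^{uc}(t).$$
Let $\tilde D_n(t)$ and $D_n^*(t)$ be the heights of the two hulls above their curves at time $t$. The next lemma starts from the optimality conditions of Huang & Zhang (1994) and Huang & Wellner (1995, theorem 3.1).

**Lemma 3.1**
*The following hold on $[0,x^*)$.*

(a) *$\hat D_n\ge0$, with equality at the jump points of $\hat f_n$, and*
$$1-\rho_n(t)=\int_{(0,t]}\frac{\hat D_n(u)\,d\mathbb H_n^c(u)}{\hat S_n(u)K_n(u)\bar{\mathbb H}_n(u-)},\tag{3}$$
$$\hat{\mathbb F}_n-\mathbb F_n=\hat D_n/K_n-\hat S_n(1-\rho_n).\tag{4}$$

(b) *$D_n^*\le\hat D_n$, and every jump point of $\hat f_n$ is a jump point of $f_n^*$.*

(c) *On a maximal interval $(x,z]\subset(0,x^*)$ of constancy of $\hat f_n$,*
$$\rho_n(z)\le f_n^*/\hat f_n\le\rho_n(x),\qquad \hat D_n-D_n^*\le\{\rho_n(x)-\rho_n(z)\}\,\hat{\mathbb F}_n(x,z].$$

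*Proof.* For $t\le x^*$, differentiate the log-likelihood along $(\hat f_n+\varepsilon1_{[0,t]})/(1+\varepsilon t)$ at $\varepsilon=0$. This gives
$$E_n(t):=\int_0^t\hat K_n\,du-\int_{(0,t]}d\mathbb H_n^{uc}/\hat f_n\ge0 .$$
Equality holds at a jump point, since small negative $\varepsilon$ are then allowed. Hence $\hat D_n=\int\hat f_n\,dE_n=\hat f_nE_n$, which proves the first claim.

The product rule gives $\hat K_n\hat S_n=\bar{\mathbb H}_n-\hat D_n$. Since $K_n\bar{\mathbb F}_n=\bar{\mathbb H}_n$, (4) follows. The function $\rho_n$ moves only at censored observations $u$, where its increment is
$$\frac1{nK_n(u)}\left\{\frac{\hat K_n(u-)}{\bar{\mathbb H}_n(u-)}-\frac1{\hat S_n(u)}\right\}=-\frac{\hat D_n(u)}{n\hat S_n(u)K_n(u)\bar{\mathbb H}_n(u-)} .$$
This is (3).

Thus $\rho_n$ is non-increasing. By (4) it equals $\bar{\mathbb F}_n/\hat S_n>0$ at the jump points of $\hat f_n$. So $\int_0^t\rho_n\hat f_n\,dW_n$ is a concave function of $W_n(t)$, with a strict corner at each such point. It lies above the second curve on $[0,x^*]$ and touches it at those corners. The curve is flat after $x^*$, so its hull lies between the two. This gives (b) and the first part of (c). Integrating $\rho_n\hat f_n-f_n^*$ against $dW_n\le du$ gives the second part. □

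We use the known uniform consistency of the two hulls for hazards, and of $\tilde{\mathbb F}_n$ and $\hat{\mathbb F}_n$, on compact subsets of $[0,\tau_H)$ (Huang & Zhang, 1994; Huang & Wellner, 1995, section 4). With lemma 3.1(b) it gives the following fact.

(C) If $\theta$ is strictly monotone on a fixed subinterval of $(0,\tau_H)$, then with probability tending to one each of $\tilde\theta_n,\theta_n^*,\hat\theta_n$ has a jump in it.

**Corollary 3.1**
*Let $\tau<\tau_H$. There are constants $C,\epsilon_0>0$ such that, with probability tending to one, every maximal interval of constancy $(x,z]\subset(0,\tau]$ of $\hat f_n$ of length at most $\epsilon_0$ satisfies*
$$\log\frac{\rho_n(x)}{\rho_n(z)}\le C\int_{(x,z]}D_n^*\,d\mathbb H_n^c,\qquad \sup_{(x,z]}(\hat D_n-D_n^*)\le C\,\hat{\mathbb F}_n(x,z]\int_{(x,z]}D_n^*\,d\mathbb H_n^c.\tag{5}$$

*Proof.* With probability tending to one, $x^*>\tau$, and both $\rho_n(z)$ and the denominator in (3) are bounded below. Let $\varrho=\rho_n(x)-\rho_n(z)$. Lemma 3.1 gives $\varrho\le C\int_{(x,z]}D_n^*d\mathbb H_n^c+C\varrho\,\hat{\mathbb F}_n(x,z]$. For small $\epsilon_0$ the last term is at most $\varrho/2$, and both bounds follow. □

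## 4. Nearly flat vertices of the limit process

For a vertex $y$ of the concave majorant of $\mathbf U$, let $\gamma(y)$ be the drop in slope at $y$. Let $e_-(y)$ and $e_+(y)$ be the mean heights of the majorant above $\mathbf U$ on the faces to the left and right of $y$. Fix a Lipschitz probability density $\varphi$ supported on $[1,2]$, and put $\varphi_\eta(x)=\varphi(x/\eta)/\eta$. With $x^\pm=\max(\pm x,0)$, define
$$\Sigma^\pm_\eta(I)=\sum_{y\in I}\{e_-(y)-e_+(y)\}^\pm\,\varphi_\eta(\gamma(y)).$$

**Lemma 4.1**
(a) *Per unit length, the expected number of faces shorter than $\nu$ is $O(\sqrt\nu)$, and that of vertices with $\gamma<\nu$ is $O(\nu)$. The expected number of faces longer than $u$ decays exponentially in $u$.*

(b) *For intervals $I$, $E\Sigma_\eta^\pm(I)=\kappa^\pm(\eta)|I|$, where $\kappa^\pm(\eta)\to\kappa/2\in(0,\infty)$ as $\eta\downarrow0$. Moreover $E\Sigma_\eta^\pm(I)^2\le C(1+|I|)^2\eta^{-4}$.*

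*Proof.* Let $V(a)$ maximize $\mathbf U(t)+2at$. We use the following results of Groeneboom (1989), in the form given by Groeneboom (2011, section 2).

- $V$ is a Markov pure jump process which runs through the vertices.
- $V(a)-a$ is stationary with density $\frac12\psi(x)\psi(-x)$, where $\psi$ is positive and square integrable.
- When $V(a)-a=x$, jumps of size $u$ occur at rate $2up(u)\psi(x+u)/\psi(x)\,du$.
- $p(u)\sim(2\pi u^3)^{-1/2}$ at zero, and $p$ decays exponentially at infinity.
- The function $\int_0^\infty up(u)\psi(x+u)du$ has Fourier transform $2^{2/3}\mathrm{Ai}'^2/\mathrm{Ai}^3-2^{1/3}iy/\mathrm{Ai}$, with the Airy functions evaluated at $i2^{-1/3}y$.

By Airy's equation, the last expression is also the transform of $x^2\psi+\psi'/2$. So the total jump rate is $2x^2+\psi'(x)/\psi(x)$.

By stationarity, marked vertices have the same intensity per unit length as per unit of $a$. Thus faces of length $u$ have intensity $up(u)(\psi*\psi)(u)$. A vertex with drop $\gamma$ is held by $V$ for a time $\gamma/2$. Multiplying the two jump rates and the holding probability, we find that vertices with adjacent face lengths $u,v$ and drop $\gamma$ have intensity
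$$\pi(u,\gamma,v)=uv\,p(u)p(v)\int\psi(u-x)\,\psi(x+v-\gamma/2)\exp\Big(-2\int_{x-\gamma/2}^xw^2dw\Big)dx .$$
This is at most $uv\,p(u)p(v)\|\psi\|_2^2$. As $\gamma\downarrow0$ it tends to $uv\,p(u)p(v)(\psi*\psi)(u+v)$. Part (a) follows.

Given the majorant, the mean heights on different faces are independent, with the laws of the $M_u$. This is known from the study of Burgers turbulence (Giraud, 2001), and we recall the reason. For Brownian motion on $[-R,R]$, given its majorant, the excursions below the majorant are independent Brownian excursions (Groeneboom, 1983; Balabdaoui & Pitman, 2011, section 2). By the Cameron–Martin formula, the drift $-2t$ multiplies the law of a path $\omega$ with $\omega(-R)=0$ by a constant times $\exp\{-2R\omega(R)+2\int\omega\}$. This is a function of the majorant times $\prod\exp(-2\times\text{area})$, the product being over the excursions. Now let $R\to\infty$: on any compact set the restricted majorant eventually equals the full one.

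Therefore
$$\kappa^\pm(\eta)=\iiint\pi(u,\gamma,v)\,\varphi_\eta(\gamma)\,E(M_u-M_v')^\pm\,du\,d\gamma\,dv .$$
The reweighting lowers the mean height, so $EM_u\le C\sqrt u$. Dominated convergence and the symmetry of $\pi(u,0,v)$ give the limit $\kappa/2$, which is positive and finite.

Finally, $\Sigma_\eta^\pm((0,1])$ is at most $C\eta^{-2}$ times the total drop in slope on $(0,1]$, times the largest height on the faces meeting $[0,1]$. Both factors are bounded by polynomials in $\sup_t\{|\mathbf W(t)|-t^2/2\}$, which has all moments. Minkowski's inequality completes the proof. □

## 5. Local estimates

In this section and the next, $J\subset[0,\tau_H)$ is a compact interval, a neighborhood of $[t_1,t_2]$ in $[0,\infty)$, on which the hypotheses of theorem 2.1 hold. We treat decreasing $\theta$, and return to problem (II) at the end of section 6.

Put $r=n^{-1/3}$ and $L=\log n$. A *block* is an interval $B=(s,s+\ell]\subset J$ with $rL^2/2\le\ell\le2rL^2$. We write $B_k=(s+krL,\,s+\ell-krL]$.

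We shall later condition on the past. So in this section the sample consists of $N$ independent draws from the law of $(T,\delta)$ given $T>s$, and $n$ is defined as $N/\bar H(s)$. Each observation has mass $1/n$, $K_n$ is started at $K_n(s)=K(s)$, and hulls are formed on $[s,s+\ell]$ only. All constants and error terms are uniform in the block. *Negligible* means $O(n^{-k})$ for every $k$. A point is *discordant* if it is a vertex of exactly one of the two hulls.

**Theorem 5.1**
(a) *For an interval $I\subset B_6$, the expected number of points of $I$ which are vertices of the first hull only is*
$$\frac\kappa2\,\frac{|K'(s)|}{K(s)}\,|I|+o(\ell).$$
*The same holds for the second hull.*

(b) *The expected number of pairs of discordant points in $B_2$ is $o(\ell)$.*

The proof is given at the end of the section.

### 5.1. Comparison of the hulls

Let $\mathcal G$ be the event that, for all intervals $I\subset B$, both $|(\mathbb H_n^{uc}-H^{uc})(I)|$ and $|(\mathbb H_n^{c}-H^{c})(I)|$ are at most $L\sqrt{|I|/n}+L^2/n$. By Bernstein's inequality on a grid of mesh $1/n$, $P(\mathcal G^c)$ is negligible.

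On $\mathcal G$, both $\bar{\mathbb H}_n-\bar H$ and $K_n-K$ are $O(L\sqrt{\ell/n})$ on $B$; for the Kaplan–Meier estimator, take logarithms in the product formula. Integration by parts then gives
$$|(\mathbb A_n-A)(I)|+|(K_n-K)(I)|\le C\big(L\sqrt{|I|/n}+L^2/n\big).\tag{6}$$
The chords of the two curves have slopes
$$\tilde\sigma(x,z)=\frac{\mathbb A_n(x,z]}{z-x},\qquad\sigma^*(x,z)=\frac{\mathbb H_n^{uc}(x,z]}{W_n(z)-W_n(x)} .$$
By (6), if $z-x\ge L^2/n$, either slope $\sigma$ satisfies
$$\theta(z)-\frac{CL}{\sqrt{n(z-x)}}\le\sigma(x,z)\le\theta(x)+\frac{CL}{\sqrt{n(z-x)}}.\tag{7}$$
This has two consequences on $\mathcal G$ for large $n$.

(G1) Every face is shorter than $rL$. Indeed, the chord over the first third of a face cannot be steeper than the chord over its last third.

(G2) The slopes on both sides of a vertex $y\in B_1$ are $\theta(s)+O(\ell)$. Indeed, they lie between $\sigma(y,y+rL)$ and $\sigma(y-rL,y)$.

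For an uncensored observation $y\in B$, define its *margin* for the first hull by
$$\tilde\Gamma(y)=\log\inf_{s\le x<y}\tilde\sigma(x,y)-\log\sup_{y<z\le s+\ell}\tilde\sigma(y,z).$$
Define $\Gamma^*(y)$ in the same way from $\sigma^*$. Then $y$ is a vertex if and only if its margin is positive, and in that case the margin is the drop in log slope. The last uncensored observation has both margins infinite and will be ignored. Put $\Delta=\Gamma^*-\tilde\Gamma$ and $\epsilon=r^2L^5$.

**Lemma 5.1**
*Let $s\le x<z\le s+\ell$ with $\mathbb A_n(x,z]>0$. Let $e(t)=\tilde\sigma(x,z)(t-x)-\mathbb A_n(x,t]$, and let $\bar e(x,z)$ be its mean on $(x,z]$. On $\mathcal G$, uniformly in $x$ and $z$, $\sup|e|\le Cr^2L^4$ and*
$$\log\frac{\sigma^*(x,z)}{\tilde\sigma(x,z)}=\frac{K'(s)}{K(s)\theta(s)}\,\bar e(x,z)+O(n^{-3/4}).\tag{8}$$
*In particular $|\Delta|\le\epsilon$ on $\mathcal G$.*

*Proof.* By (6), $\mathbb A_n$ is within $Cr^2L^4$ of a linear function on $B$, which bounds $e$. Since $e(x)=e(z)=0$, integration by parts gives
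$$1-\frac{\tilde\sigma(x,z)}{\sigma^*(x,z)}=\frac{\int_{(x,z]}e\,dK_n}{\mathbb H_n^{uc}(x,z]} .$$
If $z-x\le n^{-3/4}$, we use $|e|\le C\mathbb H_n^{uc}(x,z]$. Then this ratio and $\bar e$ are both $O(n^{-3/4})$.

Otherwise, cut $(x,z]$ into cells with lengths between $n^{-3/4}/2$ and $n^{-3/4}$. On each cell, the increments of $K_n$ and $\mathbb H_n^{uc}$ per unit length are $K'(s)$ and $K(s)\theta(s)$, up to $O(Ln^{-1/8})$. The total variation of $e$ is $O(z-x)$. Hence
$$\frac1{z-x}\int_{(x,z]}e\,dK_n=K'(s)\bar e+O\big(n^{-3/4}+r^2L^5n^{-1/8}\big),$$
and (8) follows. □

### 5.2. Stretching the time axis

The local units of length and height are
$$d_n=r\left(\frac{4\theta(s)}{K(s)\theta'(s)^2}\right)^{1/3},\qquad w_n=\tfrac12|\theta'(s)|d_n^2 .$$
Put $\eta_0=L^{-5}$ and $\eta=\eta_0w_n/(d_n\theta(s))$, so that $\eta$ is of order $rL^{-5}$. By (G2),
$$\#\{y\in B_1:\tilde\Gamma(y)\ge\eta\}\le C\ell/\eta\le CL^7\quad\text{on }\mathcal G.\tag{9}$$
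For an interval $I$, let $I^+$ and $I^-$ be obtained by moving both ends outwards, respectively inwards, by $r^2$.

**Lemma 5.2**
*Let $R(y)\subset[-\eta,\eta]$ be an interval depending only on $\Delta(y)$. Up to negligible terms, $E\,\#\{y\in I:\tilde\Gamma(y)\in R(y)\}$ lies between the two numbers*
$$(1\pm C/L)\;E\Big[1_{\mathcal G}\sum_{y\in I^\pm}|R(y)|\,\varphi_\eta(\tilde\Gamma(y))\Big].$$

*Proof.* Condition on the number $M$ of observations in $B$ and on their indicators, listed in time order. This fixes the successive values of $K_n$ and the jump sizes of $\mathbb A_n$. The positions $x_1<\dots<x_M$ have density proportional to $\prod h_j(x_j)$. Each $h_j$ is $\theta K$ or $g\bar F$, and so has a Lipschitz logarithm.

Fix an uncensored rank $i$. Condition further on the relative positions of the other points within $(s,x_i)$ and within $(x_i,s+\ell)$. What remains is a one-parameter family of configurations, which we call a fibre. We index it by $\xi=\log\{(1-q)/q\}$, where $q=(x_i-s)/\ell$.

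Along a fibre, and for both curves, all chord slopes to the left of $x_i$ are proportional to $1/q$. All those to the right are proportional to $1/(1-q)$. Therefore
$$\tilde\Gamma(x_i)-\xi\quad\text{and}\quad\Delta(x_i)\quad\text{are constant on each fibre.}$$

The conditional density of $\xi$ is proportional to $q^i(1-q)^{M+1-i}\prod h_j(x_j)$. Since $|dx_j/d\xi|\le\ell$, its logarithmic derivative is
$$(M+1)q-i+O(M\ell).\tag{10}$$
At a configuration in $\mathcal G$ this is $O(n\ell^2+L\sqrt{n\ell})=O(L^4/r)$. The bound persists when $\xi$ moves by at most $r$, because $Mr=O(L^2/r)$.

Call a fibre regular if its segment $\{|\tilde\Gamma(x_i)|\le2\eta\}$ meets $\mathcal G$ in a set of positive measure. On such a segment the density is constant up to a factor $1+O(\eta L^4/r)=1+O(1/L)$, and $x_i$ moves by less than $r^2$. As $R(x_i)$ is constant and $\int\varphi_\eta=1$, the asserted bounds hold for the term of rank $i$ on each regular fibre, with $1_{\mathcal G}$ omitted.

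On the segments, the union of the regular fibres differs from $\mathcal G$ only within $\mathcal G^c$, up to a null set. All summands are bounded. Integrate over the fibres and sum over $i\le N$. □

**Lemma 5.3**
(a) *For $n^{-2}\le\omega\le\eta/2$, the expected number of $y\in B_2$ with $|\tilde\Gamma(y)|\le\omega$ or $|\Gamma^*(y)|\le\omega$ is at most $L^C\omega/r$.*

(b) *The expected number of pairs $y<y'$ in $B_2$ with $|\tilde\Gamma(y)|\le\epsilon$ and $|\tilde\Gamma(y')|\le\epsilon$ is at most $r^2L^C$.*

(c) *If $s=0$, the probability that some $y\in(0,\ell/2]$ has $|\tilde\Gamma(y)|\le2\epsilon$ tends to zero.*

*Proof.* Part (a) follows from lemma 5.2 and (9), with $R=[-\omega,\omega]$ or its translate by $-\Delta$.

For (c), note that on $\mathcal G$ there are $O(n^{1/6})$ observations before $n^{-5/6}$. By (7), the slopes at the later vertices in $(0,2\ell/3]$ are $\theta(0)+O(Ln^{-1/12})$. So at most $n^{1/4}L^C$ points of $(0,2\ell/3]$ have $\tilde\Gamma\ge\eta$. Lemma 5.2 bounds the probability by $n^{1/4}L^C\epsilon/\eta$, which tends to zero.

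For (b), let $y=x_i<y'=x_j$, and put
$$\Gamma_1=\log\frac{\inf_{x<y}\tilde\sigma(x,y)}{\sup_{y<z\le y'}\tilde\sigma(y,z)},\qquad\Gamma_2=\log\frac{\inf_{y\le x<y'}\tilde\sigma(x,y')}{\sup_{z>y'}\tilde\sigma(y',z)} .$$
The slope of a chord is an average of the slopes of its parts. Hence
$$\Gamma_1-\Gamma_2^-\le\tilde\Gamma(y)\le\Gamma_1,\qquad\Gamma_2-\Gamma_1^-\le\tilde\Gamma(y')\le\Gamma_2 .$$
So the event in (b) forces $(\Gamma_1,\Gamma_2)\in[-\epsilon,2\epsilon]^2$, while $(\Gamma_1,\Gamma_2)\in[\eta,2\eta]^2$ forces both margins to be at least $\eta$.

Now condition on the relative positions within the three pieces cut out by $y$ and $y'$. Let their lengths be $\ell q_1,\ell q_2,\ell q_3$. Up to additive constants, $\Gamma_1=\log(q_2/q_1)$ and $\Gamma_2=\log(q_3/q_2)$. The joint density of these two variables is proportional to $q_1^iq_2^{j-i}q_3^{M+1-j}\prod h_k(x_k)$. Its logarithmic partial derivatives are given by (10), for the ranks $i$ and $j$ respectively.

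As before, on a fibre whose square $[-2\eta,2\eta]^2$ meets $\mathcal G$, the probability of $[-\epsilon,2\epsilon]^2$ is at most $C(\epsilon/\eta)^2$ times that of $[\eta,2\eta]^2$. Sum over $i<j$ and use (9). This gives the bound $C(\epsilon/\eta)^2L^{14}$. □

### 5.3. Passage to the limit process

Strong approximation cannot exclude very short faces, so we do this directly. Put $\nu=r^{1/10}$.

**Lemma 5.4**
*The probability that the first hull has two vertices in $B_1$ within $\nu d_n$ of each other is at most $L^C\sqrt\nu$.*

*Proof.* Map the uncensored observations in $B$ by $x\mapsto nH^{uc}(s,x]$. At a cost $O(\ell)$ in total variation, their images are the points in $(0,nH^{uc}(B)]$ of a unit Poisson process $S_1<S_2<\cdots$.

On $\mathcal G$ the jumps of $\mathbb A_n$ in $B$ are $(1+O(\ell))/(nK(s))$. Let $\beta$ be a large constant times $\ell$. By (G2), if the $i$th uncensored point is a vertex in $B_1$, then
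$$S_{i+k}-S_i\ge(1-\beta)k,\qquad S_i-S_{i-k}\le(1+\beta)k,\qquad1\le k\le\beta^{-2}.\tag{11}$$
The indices are in range, because each end of $B\setminus B_1$ contains more than $\beta^{-2}$ uncensored points.

Let $P_k$ be the probability that a given one of the walks $Z_j=\pm(S_j-j)+\beta j$ stays positive for $k$ steps. Sparre Andersen's identity (Feller, 1971, section XII.7) states that
$$\sum_{k\ge0}P_kz^k=\exp\sum_{j\ge1}\frac{z^j}{j}P(Z_j>0).$$
By the Berry–Esseen theorem, $P(Z_j>0)\le\frac12+C(j^{-1/2}+\beta j^{1/2})$. Take $z=e^{-1/k}$ and use the monotonicity of $P_k$. We get $P_k\le Ck^{-1/2}$ for $1\le k\le\beta^{-2}$.

Suppose (11) holds at both $i$ and $i+k$, where $k\le\beta^{-2}$. We split the spacings into five independent groups.

- Those before $i$ and those after $i+k$ each contribute a factor $C\beta$.
- The first $\lfloor k/3\rfloor$ and the last $\lfloor k/3\rfloor$ spacings in between each contribute $Ck^{-1/2}$.
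- The sum of the rest has density at most $Ck^{-1/2}$. Given the others, it must fall in an interval of length $2\beta k$.

The probability is therefore at most $C\beta^3k^{-1/2}$. Summing over $i\le Cn\ell$ and $k\le Cn\nu r$ gives $CL^8\sqrt\nu$. □

*Proof of theorem 5.1.* On $\mathcal G$ a discordant point has $|\tilde\Gamma|\le\epsilon$. So (b) follows from lemma 5.3(b).

A point is a vertex of the first hull only when $\tilde\Gamma\in(0,-\Delta]$, and of the second only when $\tilde\Gamma\in(-\Delta,0]$. By lemma 5.2 it suffices to show, for intervals $I\subset B_5$, that
$$Q^\pm=1_{\mathcal G}\sum_{y\in I}\Delta(y)^\pm\varphi_\eta(\tilde\Gamma(y))$$
has the expectation stated in (a). By (9), $Q^\pm\le rL^C$. We may therefore discard events of probability $O(n^{-\alpha})$, for any fixed $\alpha>0$.

*Coupling.* On $\mathcal G$,
$$(\mathbb A_n-A)(s,t]=K(s)^{-1}(\mathbb H_n^{uc}-H^{uc})(s,t]+O(r^3L^C).$$
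By Komlós *et al.* (1975), outside a negligible event the uniform empirical process of size $N$ is within $N^{-1/2}L^2$ of a Brownian bridge. Write the bridge as a Brownian motion minus a linear function. Expand $A$ to second order and linearize the time change $H^{uc}(s,t]$; the latter costs $O(n^{-1/2}\ell L)$. We obtain a copy of $\mathbf U$ and a random slope $\theta_0$ such that, outside a negligible event,
$$\mathbf U_n(u)=\frac{\mathbb A_n(s,s+d_nu]-\theta_0d_nu}{w_n}\quad\text{satisfies}\quad\sup_{0\le u\le\ell/d_n}|\mathbf U_n-\mathbf U|\le r^{1/2}L^C\le\nu^4 .$$

*Discarded events.* By lemmas 4.1(a), 5.3(a) and 5.4, we may assume the following.

1. The two hulls have the same vertices in $B_2$.
2. The faces of the majorant of $\mathbf U$ which meet $[0,\ell/d_n]$ are shorter than $rL/d_n$.
3. On the image of $B_2$, the majorants of $\mathbf U_n$ and of $\mathbf U$ each have vertices at least $\nu$ apart, with drops at least $\nu$.

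*Matching.* By 2, the two majorants are within $\nu^4$ of each other on the image of $B_1$. At a vertex of either one in the image of $B_3$, its second difference with step $5\nu^3$ is at least $5\nu^4$ in absolute value. So the other majorant has a vertex within $5\nu^3$. By 3 this pairs off the vertices in order. On corresponding faces the slopes differ by $O(\nu^3)$. The mean heights differ by $O(\nu^2L^C)$, since the heights are $O(L^4)$ by lemma 5.1.

Let $y\in I$ be a vertex of the first hull, and let $y^\circ$ be the corresponding vertex for $\mathbf U$. By (G2),
$$\tilde\Gamma(y)/\eta=\gamma(y^\circ)/\eta_0+O(n^{-\alpha})$$
for some $\alpha>0$. By 1 and (G1), $y$ has the same neighbors in both hulls. So (8) gives
$$\Delta(y)=\frac{K'(s)\,w_n}{K(s)\theta(s)}\{e_-(y^\circ)-e_+(y^\circ)\}+O(r^2n^{-\alpha}).$$
At most $L^C$ terms contribute. Hence, with a smaller $\alpha$, $Q^\pm$ lies within $O(rn^{-\alpha})$ of the range between two values of
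$$d_n\frac{|K'(s)|}{K(s)}\,\Sigma_{\eta_0}^\mp(I'),$$
where $I'$ is the image of $I$, shrunk or enlarged by $5\nu^3$ at each end. By the second moment bound in lemma 4.1(b), the discarded events contribute $o(r)$ to the expectation of this expression. Since $d_n|I'|=|I|+o(r)$ and $\kappa^\mp(\eta_0)\to\kappa/2$, part (a) follows. □

## 6. The Poisson limit

We return to the original sample. We have $\sup_J|K_n-K|=O_p(n^{-1/2})$. So with probability tending to one the bound (6) for $\mathbb A_n$, and hence (7), hold throughout $J$.

By (C) and the argument for (G1), all faces of the hulls (2) near $[t_1,t_2]$ are then shorter than $rL$. Between two of its vertices in a block, a hull coincides with the hull formed on the block. The normalization used in section 5 does not affect vertices or margins. So the global and block hulls have the same vertices, and the same drops in log slope, in $B_2$. If $s=0$ this also holds in $(0,\ell/2]$.

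Given the observations up to time $s$, the $N_s$ remaining observations form a sample of the kind used in section 5, with $n_s=N_s/\bar H(s)$ in place of $n$. With probability tending to one,
$$\sup_{s\in J}|n_s/n-1|\le n^{-1/4}.\tag{12}$$

**Lemma 6.1**
*In problem* (I), *under the hypotheses of theorem 2.1, $\hat f_n$ and $f_n^*$ have the same jump points in $(t_1,t_2]$ with probability tending to one.*

*Proof.* By lemma 3.1(b), we need only exclude a jump point $y\in(t_1,t_2]$ of $f_n^*$ interior to a maximal interval of constancy $(x,z]$ of $\hat f_n$. By (C), all these intervals are short enough for corollary 3.1. On them $D_n^*\le Cr^2L^2$, by (6) and the bound on the faces. By lemma 3.1(c) and (5), the total drop of $\log f_n^*$ inside $(x,z)$ is at most $Cr^2L^2\,\mathbb H_n^c(x,z]$.

If $z-x>3rL$, this drop would be at least
$$\log\sigma^*(x,x+rL)-\log\sigma^*(z-rL,z)\ge rL/C$$
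by (7), a contradiction. Hence $z-x\le3rL$, and so $0<\Gamma^*(y)\le Cr^3L^3$.

Cover $(t_1,t_2]$ by the sets $B_3$ of $O(1/r)$ blocks, together with $(0,\ell/2]$ if $t_1=0$. By lemma 5.3(a) and (c), such a point $y$ exists with probability at most $rL^C+o(1)$. □

*Proof of theorem 2.1.* By lemma 6.1 we may replace $\hat\theta_n$ by $\theta_n^*$. Divide $(t_1,t_2]$ into blocks of equal length $\ell\sim rL^2$.

First consider the points within $7rL$ of a division point. Apply theorem 5.1(a) to a block centered at the division point. The conditional expected number of discordant points among them is $O(rL)+o(\ell)=o(\ell)$. There are $O(1/\ell)$ division points, so with probability tending to one none of these points is discordant. If $t_1=0$, use lemma 5.3(c) at the origin.

Let $u$ and $v$ be continuous non-negative functions on $[t_1,t_2]$. For the block starting at $s$, put
$$Y_s=\exp\Big\{-\sum u(y)-\sum v(y')\Big\}.$$
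Here $y$ and $y'$ range over the two kinds of discordant point of the block hulls, at distance more than $7rL$ from the ends. The variable $Y_s$ is determined by the observations up to $s+\ell$. By both parts of theorem 5.1, when $|n_s/n-1|\le n^{-1/4}$,
$$E(Y_s\mid\text{observations up to }s)=1-\frac\kappa2\frac{|K'(s)|}{K(s)}\,\ell\,\big(2-e^{-u(s)}-e^{-v(s)}\big)+o(\ell).$$
The error has a non-random bound, uniform in $s$. When the condition on $n_s$ fails, replace $Y_s$ by the main term on the right. By (12), this changes $E\prod Y_s$ by $o(1)$. Successive conditioning now gives
$$E\prod_sY_s\to\exp\left\{-\frac\kappa2\int_{t_1}^{t_2}\big(2-e^{-u}-e^{-v}\big)\frac{|K'|}{K}\,dt\right\}.$$
This is the Laplace functional of the stated pair of Poisson processes.

In problem (II), define the chord slopes with $[x,z)$ in place of $(x,z]$, and the margin as $\log\inf_{z>y}\sigma(y,z)-\log\sup_{x<y}\sigma(x,y)$. It is now the first uncensored observation of a block that has infinite margins. The identity in lemma 5.1 holds on $[x,z)$, and lemmas 5.2–5.4 hold with the inequalities between slopes reversed. The limit process is $-\mathbf U$. This changes the sign of $\bar e$, and so interchanges $\kappa^+$ and $\kappa^-$, which have the same limit. The rest of the proof is unchanged. □

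## 7. The integrated estimators

Assume the hypotheses of theorem 2.2. Choose $t_0<\tau_1<\tau<\tau_H$ so that $g$ is bounded on $[0,\tau]$ and $f'$ is continuous and negative on $[t_0,\tau]$. By (C), with probability tending to one both hulls have a vertex in $(\tau_1,\tau)$. In studying $\tilde D_n$ and $D_n^*$ on $[0,\tau_1]$ we may therefore form the hulls on $[0,\tau]$. Put
$$m(t)=\inf\{|f(u)-f(t)|/|u-t|:\ u\in[0,\tau],\ u\ne t\}.$$

The next lemma is related to results of Wang (1994) and Lopuhaä & Musta (2018). It needs no smoothness of $f$ away from $t_0$.

**Lemma 7.1**
(a) *$n^{2/3}\big(\tilde D_n(t_0),\,D_n^*(t_0)/K_n(t_0)\big)\xrightarrow{d}c(t_0)(\zeta,\zeta)$.*

(b) *If $m^{-1/3}$ is integrable on an interval $I\subset[0,\tau_1]$, then*
$$n^{2/3}\int_I\frac{D_n^*}{\bar H^2}\,d\mathbb H_n^c\xrightarrow{p}E\zeta\int_I\frac c{\bar H}\,dG .$$

(c) *If $\int_0^{t_0}c\,dG=\infty$, then $n^{2/3}\int_0^{t_0}D_n^*\,d\mathbb H_n^c\xrightarrow{p}\infty$.*

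*Proof.* By Burke *et al.* (1988), there are Brownian motions $\mathbf B_n$ such that, uniformly on $[0,\tau]$,
$$\mathbb F_n=F+\bar F\beta_n+O_p(n^{-1}\log n),\qquad\beta_n(t)=n^{-1/2}\mathbf B_n\Big(\int_0^t\frac{dF}{\bar F^2\bar G}\Big).$$
Fix $t$. Center both curves at $t$, and subtract from each the line of slope $(1-\beta_n(t))f(t)$. The ordinates become
$$\tilde U_t(u)=(1-\beta_n(t))\int_t^u\{f(v)-f(t)\}dv+\bar F(u)\{\beta_n(u)-\beta_n(t)\}+O_p(n^{-1}\log n)$$
and $U_t^*(u)=\int_t^uK_n(v-)\,d\tilde U_t(v)$.

*A global bound.* Recall that $K_n$ is monotone with values in $[0,1]$. On an event $\Omega_n$ which does not depend on $t$ and has probability tending to one, both ordinates are at most
$$2\sup_{|v-t|\le|u-t|}|\beta_n(v)-\beta_n(t)|-m(t)(u-t)^2/C+n^{-2/3}.\tag{13}$$
Now $D_n^*(t)\le\sup_uU_t^*(u)$, and the time change in $\beta_n$ is Lipschitz. So Brownian scaling gives
$$n^{2/3}D_n^*(t)\le m(t)^{-1/3}\xi_{n,t}+1\quad\text{on }\Omega_n,\tag{14}$$
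where $\xi_{n,t}$ has a fixed integrable law.

*Local limits.* Suppose $t>0$ and $f'(t)$ exists. Then, locally uniformly in $v$,
$$n^{2/3}\tilde U_t(t+n^{-1/3}v)\Rightarrow\{f(t)/\bar G(t)\}^{1/2}\,\mathbf W(v)+\tfrac12f'(t)v^2 .$$
On this scale both coordinates of the second curve are $\bar G(t)$ times those of the first, up to $o_p(1)$. The limits at distinct points $t$ are independent.

Let $D_{n,R}^*(t)\le D_n^*(t)$ be the height computed from the window $t\pm Rn^{-1/3}$. Then $n^{2/3}D_{n,R}^*(t)$ converges in law. As $R\to\infty$ its limit increases to a variable distributed as $\bar G(t)c(t)\zeta$, which is infinite if $f'(t)=0$.

If $m(t)>0$, the window can be removed. Indeed, the rescaled supporting line at $t$ of the windowed hull has non-negative height, and its slope is $O_p(1)$ uniformly in $R\ge1$. By (13) it then lies above the curve outside the window, with probability near one when $R$ is large. The same applies to $\tilde D_n$. This proves (a).

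*Integration.* Let $Y_n(t)=\min\{n^{2/3}D_n^*(t),k\}$, with $k$ fixed. Under the hypothesis of (b), the means of $Y_n$ converge, and its covariances tend to zero, almost everywhere. So integrals of $Y_n$ over $I$ against bounded weights converge in $L_2$. By (14) the truncation error vanishes in $L_1$ on $\Omega_n$ as $k\to\infty$, uniformly in $n$. Since $dH^c=\bar F\,dG$, this proves (b) with $H^c$ in place of $\mathbb H_n^c$.

Under the hypothesis of (c), apply the same argument to $\min\{n^{2/3}D^*_{n,R},k\}$. By monotone convergence, for large $k$ the integral $\int_0^{t_0}Y_n\,dH^c$ exceeds any given number with probability tending to one.

It remains to pass from $H^c$ to $\mathbb H_n^c$. Cut the interval into cells of length about $n^{-3/4}$. By Bernstein's inequality, $\mathbb H_n^c-H^c$ gives mass $o_p(n^{-3/4})$ to each cell, uniformly. So for all $\chi\ge0$ of bounded variation,
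$$\Big|\int\chi\,d(\mathbb H_n^c-H^c)\Big|\le O_p(n^{-3/4})\,\|\chi\|_{TV}+o_p(1)\int\chi\,dt .$$
The total variation of $D_n^*$ is at most 2. Take $\chi=D_n^*/\bar H^2$ for (b), and $\chi=\min(D_n^*,kn^{-2/3})$ for (c). □

*Proof of theorem 2.2.* Near $t_0$ the function $m$ is bounded below, so lemma 7.1(b) applies there. By (C), the interval of constancy of $\hat f_n$ containing $t_0$ shrinks to $t_0$. Hence (5) gives $(\hat D_n-D_n^*)(t_0)=o_p(n^{-2/3})$. By (4) and lemma 7.1(a),
$$(\hat{\mathbb F}_n-\mathbb F_n)(t_0)=(\tilde{\mathbb F}_n-\mathbb F_n)(t_0)-\hat S_n(t_0)\{1-\rho_n(t_0)\}+o_p(n^{-2/3}).\tag{15}$$
The first term on the right, multiplied by $n^{2/3}$, converges in law to $c(t_0)\zeta$.

In case (ii) we have $\int_0^{t_0}c\,dG=\infty$, since $f\ge f(t_0)>0$ on $[0,t_0]$. By lemma 3.1, $1-\rho_n(t_0)\ge\int_0^{t_0}D_n^*\,d\mathbb H_n^c$. Lemma 7.1(c) and (15) give the result.

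In case (i), $|f'|^{-1/6}\in L_2[0,\tau]$. A monotone $f$ satisfies $|f(u)-f(t)|\ge|\int_t^uf'|$. So by Jensen's inequality $m^{-1/6}$ is at most the Hardy–Littlewood maximal function of $|f'|^{-1/6}1_{[0,\tau]}$. The maximal theorem shows that $m^{-1/3}$ is integrable on $[0,\tau]$.

Also $f$ is strictly decreasing on $[0,\tau]$. By (C), the intervals of constancy of $\hat f_n$ which meet $[0,t_0]$ are therefore uniformly short. Summing (5) over them gives
$$\int_0^{t_0}(\hat D_n-D_n^*)\,d\mathbb H_n^c=o_p(1)\int_0^{\tau_1}D_n^*\,d\mathbb H_n^c=o_p(n^{-2/3}).$$
The denominator in (3) tends uniformly to $\bar H^2$. So lemma 7.1(b) yields $n^{2/3}\hat S_n(t_0)\{1-\rho_n(t_0)\}\xrightarrow{p}b(t_0)$, and both limits follow from (15).

Finally, $0\le\zeta\le\max\mathbf U$, and $\max\mathbf U$ is smaller than any given positive number with positive probability. So the limit charges $(-\infty,0)$ exactly when $b(t_0)>0$, that is, when $G(t_0)>0$. □

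## 8. Examples

### 8.1. Decreasing densities

The first simulation of Huang & Wellner has $f(t)=e^{-t}$ and $\bar G(t)=e^{-t/2}$. By theorem 2.1, the number of points in $(0,t]$ at which only one estimator jumps is asymptotically Poisson with mean $\kappa t/2$. Here $c\equiv2^{1/3}$, and theorem 2.2 gives
$$n^{2/3}(\hat{\mathbb F}_n-\mathbb F_n)(t)\xrightarrow{d}2^{1/3}\big\{\zeta-\tfrac12(1-e^{-t})E\zeta\big\}.$$

With the same censoring, let $f(t)$ be proportional to $\exp(-t^k)$, where $k\ge1$. Near zero $|f'|^{-1/3}$ is of order $t^{-(k-1)/3}$. So the conjecture holds at every $t_0>0$ if $k<4$, and fails at every $t_0>0$ if $k\ge4$. It can thus fail for an analytic, strictly decreasing density.

### 8.2. An increasing hazard

Their second simulation has cumulative hazard $t^{3/2}$ and censoring uniform on $(0,1)$. For $0<t_1<t_2<1$, the number of points in $(t_1,t_2]$ at which only one estimator jumps is asymptotically Poisson with mean
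$$\kappa\Big\{t_2^{3/2}-t_1^{3/2}+\log\frac{1-t_1}{1-t_2}\Big\}.$$
In both simulation designs, then, the number of disagreements on such an interval stays bounded in probability as the sample grows, but it does not tend to zero.

## References

Balabdaoui, F. & Pitman, J. (2011). The distribution of the maximal difference between a Brownian bridge and its concave majorant. *Bernoulli* **17**, 466–483.

Burke, M. D., Csörgő, S. & Horváth, L. (1988). A correction to and improvement of 'Strong approximations of some biometric estimates under random censorship'. *Probab. Theory Relat. Fields* **79**, 51–57.

Durot, C. (2007). On the $L_p$-error of monotonicity constrained estimators. *Ann. Statist.* **35**, 1080–1104.

Durot, C. & Lopuhaä, H. P. (2014). A Kiefer–Wolfowitz type of result in a general setting, with an application to smooth monotone estimation. *Electron. J. Statist.* **8**, 2479–2513.

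Feller, W. (1971). *An introduction to probability theory and its applications*, Vol. II, 2nd edn. Wiley, New York.

Giraud, C. (2001). Genealogy of shocks in Burgers turbulence with white noise initial velocity. *Commun. Math. Phys.* **223**, 67–86.

Grenander, U. (1956). On the theory of mortality measurement, Part II. *Skand. Aktuarietidskr.* **39**, 125–153.

Groeneboom, P. (1983). The concave majorant of Brownian motion. *Ann. Probab.* **11**, 1016–1027.

Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Relat. Fields* **81**, 79–109.

Groeneboom, P. (2011). Vertices of the least concave majorant of Brownian motion with parabolic drift. *Electron. J. Probab.* **16**; arXiv:1011.0028.

Huang, J. & Wellner, J. A. (1995). Estimation of a monotone density or monotone hazard under random censoring. *Scand. J. Statist.* **22**, 3–33.

Huang, Y. & Zhang, C.-H. (1994). Estimating a monotone density from censored observations. *Ann. Statist.* **22**, 1256–1274.

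Komlós, J., Major, P. & Tusnády, G. (1975). An approximation of partial sums of independent RV's and the sample DF. I. *Z. Wahrsch. verw. Gebiete* **32**, 111–131.

Kulikov, V. N. & Lopuhaä, H. P. (2008). Distribution of global measures of deviation between the empirical distribution function and its concave majorant. *J. Theoret. Probab.* **21**, 356–377.

Laslett, G. M. (1982). The survival curve under monotone density constraints with applications to two-dimensional line segment processes. *Biometrika* **69**, 153–160.

Lopuhaä, H. P. & Musta, E. (2018). The distance between a naive cumulative estimator and its least concave majorant. *Statist. Probab. Lett.* **139**, 119–128.

Lopuhaä, H. P. & Nane, G. F. (2013). Shape constrained non-parametric estimators of the baseline distribution in Cox proportional hazards model. *Scand. J. Statist.* **40**, 619–646.

McNichols, D. T. & Padgett, W. J. (1982). Maximum likelihood estimation of unimodal and decreasing densities based on arbitrarily right-censored data. *Commun. Statist. Theory Meth.* **11**, 2259–2270.

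Minami, N. (1996). Local fluctuation of the spectrum of a multidimensional Anderson tight binding model. *Commun. Math. Phys.* **177**, 709–725.

Padgett, W. J. & Wei, L. J. (1980). Maximum likelihood estimation of a distribution function with increasing failure rate based on censored observations. *Biometrika* **67**, 470–474.

Wang, Y. (1994). The limit distribution of the concave majorant of an empirical distribution function. *Statist. Probab. Lett.* **20**, 81–84.

Westling, T. & Carone, M. (2020). A unified study of nonparametric inference for monotone functions. *Ann. Statist.* **48**, 1001–1024.
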